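# Incompatible Purifications in Mixed Quantum States Obeying an Area Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A pure state on a chain has a small tensor network description exactly when its Schmidt ranks are small. For mixed states, the counterpart of Schmidt rank is the rank of the best purification, and the description that guarantees positivity is a local purification. The best purification may change from one cut to the next, so it has been unclear whether an area law for entanglement of purification yields an efficient local purification. We show that it does not. Building on the observation that ranks of tensor completions cannot always be minimized together, we construct states on $N$ sites in which *every* region can be purified with at most $8$ ebits per boundary point, while every local purification has bond dimension $2^{N^{\Omega(1)}}$. No bipartition of the sites reveals this cost. Approximation does not close the gap. An area law with coefficient $s$ can require bond dimension $N^{\Omega(s/\log s)}$, and a constant area law for intervals can require $2^{N^{\Omega(1)}}$, even to reach non-negligible fidelity.

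## 1 Introduction

The success of tensor networks in one dimension is usually explained by the *area law*: the entanglement of a region is bounded by the size of its boundary. For pure states this explanation is a theorem. Small Schmidt ranks give an exact matrix product state of small bond dimension (Vidal, 2003), and small Rényi entropies give an approximate one (Verstraete & Cirac, 2006).

For mixed states, a widely used description is the *local purification*, a matrix product state with an ancilla at each site (Verstraete et al., 2004; Werner et al., 2016). Unlike a general matrix product operator, it is positive by construction. The matching measure of correlation is the *entanglement of purification* (Terhal et al., 2002). A local purification of constant bond dimension implies an area law for this measure, and has itself been adopted as a definition of the mixed state area law (Stucchi et al., 2026).

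The converse is harder. Guth Jarkovský et al. (2020) noted that the pure state argument breaks down because optimal purifications for different cuts need not be related. They bypassed this obstacle by constructing a matrix product operator, with no guarantee of positivity. To our knowledge it has remained open whether the obstacle is real. The separation of De las Cuevas et al. (2013) does not decide the matter, since their states violate the area law in question.

In this paper we show that the obstacle is real. Our starting point comes from the theory of deep learning. Razin et al. (2022) observed that hierarchical tensor rank is only a *partially ordered* complexity measure. When redundant modes can each account for the observed entries of a tensor, the rank at any one of them can be lowered, but not the ranks at all of them. We build states in which each of many redundant blocks can certify positivity, at a high price in entanglement inside that block. This gives two results.

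- An area law with a constant coefficient, valid for all $2^N$ regions, is compatible with local purifications needing bond dimension $2^{N^{\Omega(1)}}$ (Theorem 1).
- Under approximation, no bound of the form $g(s)\cdot\mathrm{poly}(N)$ holds, where $s$ is the coefficient of the area law. If the law is imposed only on intervals, the required bond dimension can again be $2^{N^{\Omega(1)}}$ (Theorem 2).

For the states of Theorem 1, purification ranks across bipartitions certify only a constant lower bound. Our proof therefore follows the chain and accumulates information from many cuts.

Section 2 states the problem and the idea we borrow. Section 3 constructs the states, and Section 4 analyzes them. Section 5 treats approximation. Section 6 discusses earlier work and Section 7 concludes. Complete proofs are in Appendix A.

## 2 Preliminaries: Area Laws and Partially Ordered Ranks

We write $[N]:=\{1,\dots,N\}$, use $\log$ for the base two logarithm, and abbreviate positive semidefinite as PSD. For a region $I\subset[N]$, its boundary $\partial I$ is the set of bonds $\{i,i+1\}$ with exactly one end in $I$. For a tensor $\psi$ of order $N$, the matrix $[\![\psi;I]\!]$ has rows indexed by the modes in $I$ and columns indexed by the other modes.

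### 2.1 Pure States: Ranks Determine Bond Dimension

The least bond dimension of a matrix product representation of $\psi$, with open boundary conditions, is $D=\max_k\operatorname{rank}[\![\psi;[k]]\!]$ (Vidal, 2003). Cutting the bonds in $\partial I$ shows that $\operatorname{rank}[\![\psi;I]\!]\le D^{|\partial I|}$. Thus $\log\operatorname{rank}[\![\psi;I]\!]\le s|\partial I|$ holds for all $I$ if and only if $D\le2^s$.

### 2.2 Mixed States: Two Orders of Optimization

Let $\rho$ be a PSD operator on $\bigotimes_{i=1}^N\mathcal H_i$. A *purification* of $\rho$ is a vector $\psi\in\bigotimes_i(\mathcal H_i\otimes\mathcal E_i)$ with $\operatorname{tr}_{\mathcal E}|\psi\rangle\langle\psi|=\rho$. The ancillas $\mathcal E_i$ may have any finite dimensions. We regard $\psi$ as a tensor of order $N$.

**Definition 1.** With $\psi$ ranging over purifications of $\rho$, let
$$\operatorname{pr}(\rho;I):=\min_\psi\operatorname{rank}[\![\psi;I]\!],\qquad \operatorname{bond}(\rho):=\min_\psi\max_k\operatorname{rank}[\![\psi;[k]]\!].$$
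We say that $\rho$ obeys an *area law with coefficient $s$* if $\log\operatorname{pr}(\rho;I)\le s|\partial I|$ for every $I\subset[N]$.

This is a demanding form of area law. It covers disconnected regions, and $\log\operatorname{pr}$ bounds the Rényi entanglement of purification of every order, including the von Neumann one. By Section 2.1, every state obeys it with $s=\log\operatorname{bond}(\rho)$. The problem is whether $s$ in turn controls $\operatorname{bond}(\rho)$, exactly or approximately.

### 2.3 Tensor Completion: Incomparable Minimal Ranks

Proposition 2 of Razin et al. (2022) rests on the following example. In a $2\times2\times2$ tensor, the entries $W_{a,a,c}=\mathbf 1[a=c]$ are observed and the others are free. The completion $W_{a,a',c}=\mathbf 1[a=c]$ has mode ranks $(2,1,2)$, and the completion $\mathbf 1[a'=c]$ has mode ranks $(1,2,2)$. No completion has rank one at both of the first two modes. Either mode can carry the dependence on $c$, and one of them must.

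Purifications, like completions, are tensors constrained by partial information. We use the same kind of redundancy, with many carriers and a large cost for carrying.

## 3 States with Redundant Blocks

### 3.1 Informal Overview

Our states are proportional to an operator of the form
$$G_1+\dots+G_K-\delta|\Omega\rangle\langle\Omega|.$$
Each $G_j$ belongs to one block of sites and is the Hermitian square of a simple operator, so it is cheap to purify. Each also satisfies $G_j\succeq\delta|\Omega\rangle\langle\Omega|$, because an inner product of two bit strings is an integer. Any one block can therefore absorb the negative term.

Absorbing it costs nothing across a cut that leaves the block whole, and is expensive across the middle of the block. A region with a small boundary leaves some block whole. A local purification must be efficient across the middle of every block.

To encode an inner product with operators of constant rank, we let two pointers scan the strings in step. This device combines clock constructions (Kitaev et al., 2002) with the matrix form of a branching program (Valiant, 1979).

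### 3.2 Formal Presentation

Fix integers $m,K,q$ satisfying
$$m\ge96\text{ even},\qquad K\ge2,\qquad q\ge(mK)^{200},\tag{1}$$
and set
$$n:=mq,\qquad\eta:=\frac1{2mK},\qquad\theta:=\frac m2+\eta,\qquad\delta:=\frac{\eta^2}2 .$$
We make no attempt to optimize constants.

**Sites.** A *cell* consists of $K$ consecutive *blocks*. Each block consists of a left and a right *track* of $n$ sites each. A site is $\mathbb C^2\otimes\mathbb C^3$, holding a data bit and a pointer register with values $0,1,2$.

**Data.** The tracks of block $j$ hold strings $x^j,y^j\in\{0,1\}^n$. Divide $[n]$ into $m$ consecutive segments of length $q$. A pair $w=(x,y)$ is *valid* if $y$ has exactly one $1$ in each segment. In that case $z(w)\in\{0,1\}^m$ lists the bits of $x$ selected by $y$, so its Hamming weight is $|z(w)|=\langle x,y\rangle$. Let $\mathcal W$ be the set of valid pairs, and let $Q$ project onto data that are valid in every block.

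**Pointers.** In the state $|\Omega\rangle$ all pointer registers of the cell show $0$. For $t,t'\in[n]$ and $e\in\{1,2\}$, the state $|j,t,t',e\rangle$ differs from $|\Omega\rangle$ in two places. Site $t$ of the left track of block $j$ shows $e$, and site $t'$ of its right track shows $1$. Let $\Pi_j$ project onto the span of these $2n^2$ states. Reading data bits as diagonal operators, define
$$S_j:=|j,1,1,1\rangle\langle\Omega|+\sum_{t,t'<n,\;e}|j,t{+}1,t'{+}1,e\rangle\langle j,t,t',e|+\sum_{t,t'}x^j_ty^j_{t'}\,|j,t,t',2\rangle\langle j,t,t',1|,$$
$$M_j:=n^2(\Pi_j-S_j)+|\Omega\rangle\langle j,n,n,2|-\theta|\Omega\rangle\langle\Omega|,\qquad G_j:=M_j^\dagger M_j .$$

**Definition 2.** The *cell state* is $\rho_{\rm cell}:=QHQ/\Gamma$, where
$$H:=\sum_{j=1}^KG_j-\delta|\Omega\rangle\langle\Omega|,\qquad\Gamma:=\operatorname{tr}(QHQ).$$

The next lemma gives $K$ separate reasons for this to be a state.

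**Lemma 1.** *For every $j\in[K]$, we have $G_j\succeq\delta|\Omega\rangle\langle\Omega|$.*

*Proof.* See Appendix A.2. ∎

## 4 Analysis: Area Law Without Efficient Local Purification

### 4.1 Informal Overview

Section 4.2 proves the area law. For the lower bound, Section 4.3 turns a local purification into a product of completely positive maps, one per track. This product computes the function
$$f(w^1,\dots,w^K):=\sum_{j=1}^K\bigl(|z(w^j)|-\theta\bigr)^2-\delta,\qquad 0\le f\le Km^2.\tag{2}$$

We average each block against a signed density under which $|z|$ appears to equal the non-integer $\theta$. The average of $f$ is then $-\delta$. On the other hand, a block with a small bond through its middle can barely detect that the density is signed, and so creates little negativity. Because $\theta$ is very close to an integer, the density has total absolute mass close to one, and later blocks do not amplify the negativity. The total falls short of $\delta$, which is a contradiction.

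### 4.2 Area Law for Every Region

**Proposition 1.** *Let $I$ be a region of the cell and $b:=|\partial I|$. If $b<K$ then $\log\operatorname{pr}(\rho_{\rm cell};I)\le7b$. For every $b$,*
$$\log\operatorname{pr}(\rho_{\rm cell};I)\le\Bigl(7+\frac{2m\log(2q)}K\Bigr)b .$$

*Proof sketch (proof in Appendix A.3).* If some block lies on one side of the cut, it absorbs the negative term. Otherwise $b\ge K$, and the boundary is large enough to pay for absorbing it in a split block. ∎

### 4.3 Accumulation of Negativity

All expectations below are over uniformly distributed arguments. For $\mathbf w=(w^1,\dots,w^K)\in\mathcal W^K$, define the *probe*
$$|v_{\mathbf w}\rangle:=|\mathbf w\rangle\otimes\Bigl(|\Omega\rangle+\sum_{j,t}|j,t,t,1\rangle+\sum_j\sum_{i\le t}x^j_iy^j_i\,|j,t,t,2\rangle\Bigr).\tag{3}$$
For a state $\sigma$ on the cell, let $T_\sigma(\mathbf w):=\Gamma\langle v_{\mathbf w}|\sigma|v_{\mathbf w}\rangle$.

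**Definition 3.** A function $T$ on $\mathcal W^K$ is a *chain of width $r$* if
$$T(\mathbf w)=\mathcal B_K^{y^K}\circ\mathcal A_K^{x^K}\circ\dots\circ\mathcal B_1^{y^1}\circ\mathcal A_1^{x^1}(1),$$
where all maps are completely positive and act between algebras of matrices of size at most $r$. The first input and the last output are scalars.

**Lemma 2.** *The function $T_\sigma$ is a chain of width $q^3\operatorname{bond}(\sigma)$, and $T_{\rho_{\rm cell}}=f$.*

*Proof.* See Appendix A.4. ∎

The signed density is the knapsack functional of Grigoriev (2001).

**Lemma 3.** *There is $\varphi:\{0,1\}^m\to\mathbb R$ such that:*

1. *$\mathbb E\varphi=1$ and $\mathbb E[\varphi(z)(|z|-\theta)^2]=0$;*
2. *$\mathbb E[\varphi|p|^2]\ge0$ for every complex polynomial $p$ of degree less than $m/2$;*
3. *$\lambda:=\max\{|\varphi|,1/K\}$ satisfies $\lambda\le m$ and $\mathbb E\lambda\le1+1/K$.*

*Proof.* See Appendix A.5. ∎

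We view $\varphi$ and $\lambda$ as functions on $\mathcal W$ through $z(w)$, which is uniform when $w$ is. Write $\boldsymbol\lambda(\mathbf w):=\prod_j\lambda(w^j)$, and note that $\mathbb E\boldsymbol\lambda\le \mathrm e$. The next lemma, which concerns one block, is a variant of the lifting theorem of Lee et al. (2015).

**Lemma 4.** *Let $\gamma:=q^{-1/20}$ and $g(x,y)=\operatorname{tr}(A_xB_y)$, where $A_x,B_y$ are PSD matrices of size $r\le q^{m/16}$. There is a set $\mathcal G\subset\mathcal W$ of probability at least $1-2\gamma$ such that $\mathbb E[\varphi g\mathbf 1_{\mathcal G}]\ge-\gamma\,\mathbb Eg$.*

The main step is to pass from one block to the whole chain with errors that only add.

**Proposition 2.** *Every chain $T$ of width at most $q^{m/16}$ satisfies*
$$\mathbb E\bigl[\boldsymbol\lambda\,|T-f|\bigr]\ge\zeta:=\frac\delta{4K}=\frac1{32m^2K^3}.$$

*Proof sketch (proof in Appendix A.7).* Normalize the chain so that averaging a block against $\lambda$ preserves trace. Average the first $j$ blocks against $\varphi$, and let $\nu_j$ be the trace of the negative part of the resulting matrix. If the claim fails, Lemma 4 gives $\nu_j\le\nu_{j-1}+\zeta+9K^2m^3\gamma$. This is incompatible with $\nu_K\ge\delta-\zeta$. ∎

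### 4.4 Separation

From now on $c:=10^{-4}$, and all sites have dimension $6$.

**Theorem 1.** *For every sufficiently large $N$ there is a state $\rho$ on $N$ sites such that*
$$\log\operatorname{pr}(\rho;I)\le8|\partial I|\quad\text{for all }I\subset[N],\qquad\text{and}\qquad\operatorname{bond}(\rho)>2^{N^c}.$$
*The same lower bound holds for every state $\sigma$ with $(1-\frac1N)\rho\preceq\sigma\preceq(1+\frac1N)\rho$.*

*Proof sketch (proof in Appendix A.8).* Take $K=m^2$ and $q=m^{600}$, and combine Proposition 1, Lemma 2 and Proposition 2. ∎

Across every bipartition, this state satisfies the rank bound that a local purification of bond dimension $256$ would impose. Its cost is therefore a multipartite phenomenon.

The conclusion extends to hierarchical factorizations. Take a balanced binary tree whose nodes are intervals. Each prefix is a disjoint union of at most $\lceil\log N\rceil$ nodes, and rank is submultiplicative over disjoint unions. Hence every purification of $\rho$ has rank above $2^{N^c/\lceil\log N\rceil}$ at some node, although the rank at any chosen node can be made at most $2^{16}$.

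## 5 Approximation Does Not Close the Gap

Let $\operatorname{Fid}(\rho,\sigma):=\|\sqrt\rho\sqrt\sigma\|_1$, and recall that $\frac12\|\rho-\sigma\|_1\ge1-\operatorname{Fid}(\rho,\sigma)$.

**Theorem 2.** *There are constants $s_0,N_0$ such that, for all $N\ge N_0$ and $s_0\le s\le N^c$, some state $\rho$ on $N$ sites has the following properties.*

1. *It obeys an area law with coefficient $s$.*
2. *It satisfies $\log\operatorname{pr}(\rho;I)\le7|\partial I|$ whenever $|\partial I|\le c\log N/\log s$.*
3. *Every state $\sigma$ with $\operatorname{bond}(\sigma)\le N^{cs/\log s}$ has $\operatorname{Fid}(\rho,\sigma)\le\exp(-N^{1/26})$.*

*Proof sketch (proof in Appendix A.9).* If $m^K\le q$, measuring the probes distinguishes the cell state, with inverse polynomial advantage, from any state of small bond dimension. We place many cells side by side. This preserves the area law. Conditioning on earlier measurements does not increase bond dimension, so the advantage is amplified. ∎

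Three choices of $s$ are of particular interest.

**Constant coefficient.** The exponent of $N$ grows without bound as $s$ grows. So no bound $g(s)\cdot N^{O(1)}$ with a universal exponent is valid, whereas $2^s$ suffices for pure states.

**Logarithmic correction.** With $s=\log N$, the area law holds for all regions, and the required bond dimension is $N^{\Omega(\log N/\log\log N)}$.

**Intervals.** With $s=N^{c/2}$, every interval can be purified with $14$ ebits, and the required bond dimension exceeds $2^{N^{c/2}}$.

The last two families satisfy the hypothesis of Guth Jarkovský et al. (2020). The matrix product operator in their theorem therefore cannot be replaced by a local purification.

## 6 Related Work

Guth Jarkovský et al. (2020) proved that an $O(\log N)$ bound on Rényi entanglement of purification, of sufficiently small order, gives a trace norm approximation by a matrix product operator of polynomial bond dimension. Stucchi et al. (2026) define the area law through local purifications and note that it implies such Rényi bounds. Theorem 1 shows that their definition is strictly stronger, even when the bounds are imposed on all regions.

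De las Cuevas et al. (2013) gave states of constant operator Schmidt rank whose purification rank across one cut is unbounded. Other known obstructions concern computational hardness (Kliesch et al., 2014) and translation invariance (De las Cuevas et al., 2016). In our states the purification rank is small across every cut, and the purifications we exclude are subject to no symmetry or computability requirement.

Gaps between cutwise and joint descriptions are known in other settings. A state can be separable across every bipartition without being fully separable (Bennett et al., 1999). Nonnegative ranks do not determine the size of monotone branching programs (Fournier et al., 2019), and communication bounds can be far from the size of nondeterministic automata (Hromkovič et al., 2009). The redundancy we use is modeled on the partial order example of Razin et al. (2022). Their analysis of gradient flow is not needed here.

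The positivity in Lemma 3 is due to Grigoriev (2001). Its realization by interpolation, and the normalization and degree reduction in Lemma 4, follow Lee et al. (2015), with a moment comparison in place of their entropy argument. That method has recently been applied to separable states (Gharibian et al., 2026), and Kothari & Lin (2026) obtained stronger bounds on PSD rank. These results concern a single bipartition. Our additions are the redundant block construction and the multipartite bound of Proposition 2.

## 7 Summary

The ranks of purifications, like those of tensor completions, cannot always be minimized together, and the loss can be stretched exponential. An area law for entanglement of purification therefore does not guarantee an efficient local purification.

Two quantitative questions remain. One is the best exponent in Theorem 1. The other concerns approximation when the coefficient $s$ is fixed and the area law holds for all regions. There our lower bound is a polynomial whose degree grows with $s$, and we do not know whether some polynomial always suffices.

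## References

- Bennett, C. H., DiVincenzo, D. P., Mor, T., Shor, P. W., Smolin, J. A., and Terhal, B. M. Unextendible product bases and bound entanglement. *Phys. Rev. Lett.*, 1999.
- De las Cuevas, G., Schuch, N., Pérez-García, D., and Cirac, J. I. Purifications of multipartite states: limitations and constructive methods. *New J. Phys.*, 2013.
- De las Cuevas, G., Cubitt, T. S., Cirac, J. I., Wolf, M. M., and Pérez-García, D. Fundamental limitations in the purifications of tensor networks. *J. Math. Phys.*, 2016.
- Fournier, H., Malod, G., Szusterman, M., and Tavenas, S. Nonnegative rank measures and monotone algebraic branching programs. *FSTTCS*, 2019.
- Gharibian, S., Hecht, C., and Rudolph, D. Semidefinite extension complexity of the separable set, with applications to approximate disentanglers. arXiv:2609.09033, 2026.
- Grigoriev, D. Complexity of Positivstellensatz proofs for the knapsack. *Comput. Complexity*, 2001.
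- Guth Jarkovský, J., Molnár, A., Schuch, N., and Cirac, J. I. Efficient description of many-body systems with matrix product density operators. *PRX Quantum*, 2020.
- Hromkovič, J., Petersen, H., and Schnitger, G. On the limits of the communication complexity technique for proving lower bounds on the size of minimal NFA's. *Theoret. Comput. Sci.*, 2009.
- Kitaev, A., Shen, A., and Vyalyi, M. *Classical and Quantum Computation*. AMS, 2002.
- Kliesch, M., Gross, D., and Eisert, J. Matrix-product operators and states: NP-hardness and undecidability. *Phys. Rev. Lett.*, 2014.
- Kothari, P. K. and Lin, A. D. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.
- Lee, J. R., Raghavendra, P., and Steurer, D. Lower bounds on the size of semidefinite programming relaxations. *STOC*, 2015.
- Razin, N., Maman, A., and Cohen, N. Implicit regularization in hierarchical tensor factorization and deep convolutional neural networks. *ICML*, 2022.
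- Stucchi, G., Cirac, J. I., Trivedi, R., and Styliaris, G. Structure and classification of matrix product quantum channels. arXiv:2603.19866, 2026.
- Terhal, B. M., Horodecki, M., Leung, D. W., and DiVincenzo, D. P. The entanglement of purification. *J. Math. Phys.*, 2002.
- Valiant, L. G. Completeness classes in algebra. *STOC*, 1979.
- Verstraete, F. and Cirac, J. I. Matrix product states represent ground states faithfully. *Phys. Rev. B*, 2006.
- Verstraete, F., García-Ripoll, J. J., and Cirac, J. I. Matrix product density operators: simulation of finite-temperature and dissipative systems. *Phys. Rev. Lett.*, 2004.
- Vidal, G. Efficient classical simulation of slightly entangled quantum computations. *Phys. Rev. Lett.*, 2003.
- Werner, A. H., et al. Positive tensor network approach for simulating open quantum many-body systems. *Phys. Rev. Lett.*, 2016.

## A Deferred Proofs

### A.1 Additional Notation and a Useful Lemma

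Fix a region $I$. An operator is a *product* if it has the form $X_I\otimes X_{I^c}$. Let $\operatorname{osr}(X)$ be the least number of products that sum to $X$. This quantity is subadditive and submultiplicative. We omit $I$ from $\operatorname{pr}$ when it is clear.

**Lemma 5.** *Let $\rho,\sigma$ be PSD.*

1. *$\operatorname{pr}(\rho+\sigma)\le\operatorname{pr}(\rho)+\operatorname{pr}(\sigma)$. For operators on disjoint sets of sites, $\operatorname{pr}(\rho\otimes\sigma)\le\operatorname{pr}(\rho)\operatorname{pr}(\sigma)$.*
2. *A PSD product has $\operatorname{pr}\le1$, and $\operatorname{pr}(X\rho X^\dagger)\le\operatorname{osr}(X)\operatorname{pr}(\rho)$. In particular $\operatorname{pr}(X^\dagger X)\le\operatorname{osr}(X)$.*
3. *If $J$ is an interval and $P$ is a projector on the sites to its left, then $\operatorname{bond}(\operatorname{tr}_{J^c}P\sigma P)\le\operatorname{bond}(\sigma)$.*

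*Proof.* For item 1, add two purifications after attaching orthogonal flags to one ancilla, or take their tensor product. For item 2, purify the two factors separately, or apply $X$ to a purification. For item 3, apply $P$ to a purification. Then move everything left of $J$ into the ancilla of its first site, and everything right of $J$ into that of its last site. Ranks across bonds inside $J$ do not increase. ∎

### A.2 Proof of Lemma 1

Fix the data, valid or not, and omit the index $j$. Let $u$ be a pointer vector. Let $\alpha_t$ and $\beta_t$ be the coordinates $(t,t,1)$ and $(t,t,2)$ of $(\Pi-S)u$. With the conventions $u_{0,0,1}:=u_\Omega$ and $u_{0,0,2}:=0$,
$$\alpha_t=u_{t,t,1}-u_{t-1,t-1,1},\qquad\beta_t=u_{t,t,2}-u_{t-1,t-1,2}-x_ty_tu_{t,t,1}.$$
Let $\omega:=u_{n,n,2}-\theta u_\Omega$, which is the $\Omega$ coordinate of $Mu$. Telescoping gives
$$(\langle x,y\rangle-\theta)\,u_\Omega=\omega-\sum_t\beta_t-\sum_i\Bigl(\sum_{t\ge i}x_ty_t\Bigr)\alpha_i .$$
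Since $\langle x,y\rangle$ is an integer, $|\langle x,y\rangle-\theta|\ge\eta$. By Cauchy–Schwarz,
$$\eta^2|u_\Omega|^2\le\Bigl(1+\frac{n+n^3}{n^4}\Bigr)\Bigl(|\omega|^2+n^4\sum_t\bigl(|\alpha_t|^2+|\beta_t|^2\bigr)\Bigr)\le2\|Mu\|^2 .\qquad∎$$

### A.3 Proof of Proposition 1

The case $b=0$ is trivial, so let $b\ge1$. Call a block or segment *split* if it meets both $I$ and $I^c$. At most $b$ blocks, and at most $b$ segments of right tracks, are split.

**Ranks of the ingredients.** The projector onto strings with exactly one $1$ in a segment has $\operatorname{osr}\le2$, according to the side on which the $1$ lies. It is a product if the segment is not split. Hence $\operatorname{osr}(Q)\le2^b$.

The operator $\Pi_j$ and each of the two sums in $S_j$ factor over tracks. Outside block $j$ they act on each site as $\mathrm{Id}\otimes|0\rangle\langle0|$, which we call the background.

For $\Pi_j$ and the last sum in $S_j$, the factor on a track of block $j$ is a sum of terms that differ from the background at one site. Grouping terms by the side of that site gives two products. For the shift, terms differ from the background at two adjacent sites, which gives two products plus at most two for each boundary bond. The remaining three terms of $M_j$ are products. Therefore
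$$\operatorname{pr}(G_j)\le\operatorname{osr}(M_j)\le4+4+(2+2b)^2+3\le27b^2 .$$

**Some block is not split.** This is always the case when $b<K$. Subtract $\delta|\Omega\rangle\langle\Omega|$ from the term $G_j$ of that block, which stays PSD by Lemma 1. The terms of all blocks contained in $I$ then sum to a PSD operator on $I$ tensored with the background on $I^c$. The same holds with the sides exchanged. By Lemma 5,
$$\operatorname{pr}(\rho_{\rm cell})\le2^b(27b^3+2)\le2^{7b}.$$

**All blocks are split.** Now $b\ge K$. Let $\Delta$ project onto the span of $|\Omega\rangle$ and the states $|1,t,t,e\rangle$. It commutes with $M_1$, so
$$G_1-\delta|\Omega\rangle\langle\Omega|=(\mathrm{Id}-\Delta)G_1(\mathrm{Id}-\Delta)+\Delta\bigl(G_1-\delta|\Omega\rangle\langle\Omega|\bigr)\Delta .$$
The first term has $\operatorname{pr}\le\operatorname{osr}(M_1(\mathrm{Id}-\Delta))\le27b^2(2n+2)$.

The second term depends on the data only through the numbers $x^1_ty^1_t$. On valid data it therefore agrees with a sum of $(2q)^m$ terms, indexed by $y^1$ and $z(w^1)$. Each is a product projector on the data, tensored with a PSD operator supported on $2n+1$ product basis vectors $|k\rangle$. The latter has a purification $\sum_k|k\rangle|a_k\rangle$ with the whole ancilla at one site, of rank at most $2n+1$.

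Using $2n+2\le(2q)^m$ and $55b^3\le64^b$, we obtain
$$\operatorname{pr}(\rho_{\rm cell})\le2^b\bigl(27b^3+27b^2(2n+2)+(2n+1)(2q)^m\bigr)\le2^{7b}(2q)^{2m}.$$
The claim follows because $b\ge K$. ∎

### A.4 Proof of Lemma 2

The probe (3) is annihilated by every $\Pi_j-S_j$. Its $\Omega$ coordinate is $1$, and its $(j,n,n,2)$ coordinate is $|z(w^j)|$. Hence $\|M_jv_{\mathbf w}\|^2=(|z(w^j)|-\theta)^2$, which gives $T_{\rho_{\rm cell}}=f$.

Equation (3) writes the probe as a sum of at most $Kn^2\le q^3$ terms. Each is a tensor product over the $2K$ tracks, and its factor on a track depends only on the data of that track.

Write a purification of $\sigma$ as a matrix product state over the tracks, with bond dimension at most $\operatorname{bond}(\sigma)$. Contracting it with one term of the probe gives a matrix product state on the ancillas with the same bond dimension. Summing over terms adds the bond dimensions. The contraction with $v_{\mathbf w}$ therefore has the form
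$$\sum_{a_1,\dots,a_{2K}}V_{2K}^{a_{2K}}\cdots V_1^{a_1}\,|a_1,\dots,a_{2K}\rangle,$$
where the matrices $V_l^a$ have dimensions at most $q^3\operatorname{bond}(\sigma)$ and depend only on the data of track $l$.

The squared norm of this vector is $\langle v_{\mathbf w}|\sigma|v_{\mathbf w}\rangle$. It is also the composition of the maps $X\mapsto\sum_aV_l^aX(V_l^a)^\dagger$, applied to $1$. Absorbing $\Gamma$ into the first map completes the proof. ∎

### A.5 Proof of Lemma 3

We use the following theorem of Grigoriev (2001). Let $d\le m/2$ be an integer, and let $\theta$ be real with $d-1<\theta<m-d+1$. Define a linear functional on functions of $z\in\{0,1\}^m$ by
$$\prod_{i\in J}z_i\;\longmapsto\;\binom\theta{|J|}\Big/\binom m{|J|}.$$
Then this functional is nonnegative on squares of real polynomials of degree at most $d$.

Let $\ell_k:=\prod_{i\in\{0,\dots,m\}\setminus\{k\}}\frac{\theta-i}{k-i}$, and set $\varphi(z):=2^m\ell_{|z|}/\binom m{|z|}$. By Lagrange interpolation, $\sum_k\ell_kp(k)=p(\theta)$ for every univariate $p$ of degree at most $m$. This proves item 1.

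The average of $\prod_{i\in J}z_i$ over strings of weight $k$ is $\binom k{|J|}/\binom m{|J|}$. So $\varphi$ represents Grigoriev's functional. Item 2 follows by treating real and imaginary parts separately.

For item 3, let $h:=m/2$. Then $\ell_h=\prod_{i=1}^h(1-\eta^2/i^2)\in(0,1]$. For $k\ne h$ we have $|\theta-k|\ge1/2$, so
$$|\ell_k|=\frac{\eta\prod_{i=1}^h(i^2-\eta^2)}{|\theta-k|\,k!\,(m-k)!}\le2\eta\binom mk\Big/\binom mh .$$
Since $2^m/\binom mh\le m$, we get $|\varphi|\le m$ on the middle layer and $|\varphi|\le2\eta m=1/K$ elsewhere. Thus $\lambda\le m$ and $\mathbb E\lambda\le\ell_h+1/K\le 1+1/K$. ∎

### A.6 Proof of Lemma 4

By (1), $m\le1/\gamma$ and $q\ge2^{1400}$. If $g=0$ there is nothing to prove, so scale to $\mathbb Eg=1$.

**Normalization.** Restrict to the range of $\bar B:=\mathbb E_yB_y$. Conjugate $B_y$ by $\bar B^{-1/2}$ and $A_x$ by $\bar B^{1/2}$. This preserves $g$ and gives $\mathbb E_yB_y=\mathrm{Id}$ and $\mathbb E_x\operatorname{tr}A_x=1$. Let
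$$\mathcal G:=\{(x,y):\operatorname{tr}A_x\le1/\gamma,\ \operatorname{tr}B_y\le r/\gamma\}.$$
By Markov's inequality it has probability at least $1-2\gamma$. Set to zero the matrices that violate these bounds, and define
$$F(x):=\mathbb E_y[\varphi(x,y)B_y],\qquad U(x):=\mathrm{Id}-F(x)/m,\qquad a_i:=\mathbb E_x\operatorname{tr}U(x)^i .$$
The entries of $F$ have degree at most $m$ in $x$, and $\|F(x)\|\le m$. Hence $U(x)\succeq0$.

Suppose for contradiction that $\mathbb E[\varphi g\mathbf 1_{\mathcal G}]=\mathbb E_x\operatorname{tr}(F(x)A_x)<-\gamma$. Let $k:=\lceil\gamma^{-5}\rceil$.

**Lower bound on $a_{2k}$.** Let $\kappa(x)$ be the least nonnegative number with $F(x)\succeq-\kappa(x)\mathrm{Id}$. Since $\operatorname{tr}(F(x)A_x)\ge-\kappa(x)/\gamma$, we have $\mathbb E\kappa>\gamma^2$. Also $1+\operatorname{tr}U(x)^{2k}\ge(1+\kappa(x)/m)^{2k}$. Jensen's inequality gives
$$1+a_{2k}\ge(1+\gamma^3)^{2k}\ge\exp(\gamma^{-2}).\tag{4}$$

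**Upper bound on $a_{2k}$.** The matrix polynomial $P:=U^k$ has degree at most $km\le q^{1/3}$. Write $\|P\|_2^2:=\mathbb E_x\|P(x)\|_F^2=a_{2k}$.

For each $y$, split the Fourier expansion as $P=P'_y+P''_y$, where $P''_y$ collects the characters that involve at least $m/2$ positions selected by $y$. Any fixed $m/2$ positions are all selected with probability at most $q^{-m/2}$. A union bound and Parseval's identity give
$$\mathbb E_y\|P''_y\|_2^2\le(km/q)^{m/2}a_{2k}\le q^{-m/3}a_{2k}.$$

With the unselected bits fixed, the entries of $B_y^{1/2}P'_y$ have degree less than $m/2$ in $z$. So $\mathbb E_x[\varphi\|B_y^{1/2}P'_y\|_F^2]\ge0$ by Lemma 3. Replacing $P'_y$ by $P$ changes this expectation by at most $2m(r/\gamma)\|P''_y\|_2\|P\|_2$. Averaging over $y$,
$$\mathbb E_x\operatorname{tr}(FP^2)\ge-2m(r/\gamma)q^{-m/6}a_{2k}\ge-\frac mq\,a_{2k}.$$
Consequently $a_{2k+1}\le(1+1/q)a_{2k}$.

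The $a_i$ are moments of a positive measure on $[0,2]$ with total mass $a_0\le r$. Hölder's inequality therefore gives $(a_{2k}/a_0)^{1/(2k)}\le a_{2k+1}/a_{2k}$. Since $2k\le q$, we conclude that $a_{2k}\le\mathrm er$. Then
$$\ln(1+a_{2k})\le2+m\ln q\le2+20\gamma^{-1}\ln\gamma^{-1}<\gamma^{-2},$$
which contradicts (4). ∎

### A.7 Proof of Proposition 2

Suppose that $\mathbb E[\boldsymbol\lambda|T-f|]<\zeta$. Then $Z:=\mathbb E[\boldsymbol\lambda T]\le\mathrm eKm^2+\zeta\le3Km^2$. For $w=(x,y)$ write
$$\Phi_j^w:=\mathcal B_j^y\circ\mathcal A_j^x,\qquad\Lambda_j:=\mathbb E_w[\lambda(w)\Phi_j^w],\qquad\Psi_j:=\mathbb E_w[\varphi(w)\Phi_j^w].$$

**Normalization.** Define $R_K:=1$ and $R_{j-1}:=\Lambda_j^*(R_j)$, so that $R_0=Z$. We may assume that every $R_j$ is invertible. Indeed, adding a small multiple of $X\mapsto\operatorname{tr}(X)\mathrm{Id}$ to every map of the chain achieves this and preserves our strict inequality. Replace $\Phi_j^w$ by
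$$X\mapsto R_j^{1/2}\,\Phi_j^w\bigl(R_{j-1}^{-1/2}XR_{j-1}^{-1/2}\bigr)R_j^{1/2},$$
absorbing the conjugations into $\mathcal A_j^x$ and $\mathcal B_j^y$. Every $\Lambda_j$ now preserves trace, and $T$ is the composition of the new maps applied to the scalar $Z$.

Let $\tau_0=\pi_0:=Z$, and define $\tau_j:=\Lambda_j(\tau_{j-1})$ and $\pi_j:=\Psi_j(\pi_{j-1})$. Since $|\varphi|\le\lambda$,
$$-\tau_j\preceq\pi_j\preceq\tau_j,\qquad\operatorname{tr}\tau_j=Z .$$
Write $\pi_j=\pi_j^+-\pi_j^-$ for the decomposition into positive and negative parts, and let $\nu_j:=\operatorname{tr}\pi_j^-$. Then $\nu_0=0$ and $\operatorname{tr}\pi_j^+\le Z$.

**One step.** Let $P$ project onto the negative eigenspace of $\pi_j$, so that
$$\nu_j=-\mathbb E_w\bigl[\varphi(w)\operatorname{tr}\bigl(P\,\Phi_j^w(\pi_{j-1})\bigr)\bigr].\tag{5}$$
The function
$$g(x,y):=\operatorname{tr}\bigl(P\,\Phi_j^w(\pi_{j-1}^+)\bigr)=\operatorname{tr}\bigl(\mathcal A_j^x(\pi_{j-1}^+)\,(\mathcal B_j^y)^*(P)\bigr)$$
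satisfies the hypothesis of Lemma 4. Let $\mathcal G$ be the set which that lemma provides. Since $\lambda\ge1/K$, we have $\mathbb Eg\le K\operatorname{tr}\Lambda_j(\pi_{j-1}^+)\le KZ$. We split the right side of (5) into three contributions.

- On $\mathcal G$, the matrix $\pi_{j-1}^+$ contributes at most $\gamma KZ\le3K^2m^2\gamma$, by Lemma 4.
- On $\mathcal G$, the matrix $\pi_{j-1}^-$ contributes at most $\operatorname{tr}\Lambda_j(\pi_{j-1}^-)=\nu_{j-1}$.
- Off $\mathcal G$, we use $-\tau_{j-1}\preceq\pi_{j-1}\preceq\tau_{j-1}$. The contribution is at most
$$\mathbb E_w\bigl[\lambda(w)\mathbf 1_{w\notin\mathcal G}\operatorname{tr}\Phi_j^w(\tau_{j-1})\bigr]=\mathbb E\bigl[\boldsymbol\lambda\,T\,\mathbf 1_{w^j\notin\mathcal G}\bigr]\le\zeta+Km^2\cdot\mathrm e\cdot2m\gamma .$$

The equality in the last line holds because $\Lambda_{j+1},\dots,\Lambda_K$ preserve trace. The inequality follows by replacing $T$ with $f\le Km^2$ and using $\mathbb E[\lambda\mathbf 1_{\mathcal G^c}]\le2m\gamma$. Altogether,
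$$\nu_j\le\nu_{j-1}+\zeta+9K^2m^3\gamma .$$

**Conclusion.** By Lemma 3 and (2), $\mathbb E[f\prod_j\varphi(w^j)]=-\delta$. So the scalar $\pi_K=\mathbb E[T\prod_j\varphi(w^j)]$ is at most $-\delta+\zeta$, and
$$\delta-\zeta\le\nu_K\le K\zeta+9(mK)^3\gamma .$$
We have $(K+1)\zeta\le\delta/2=\frac1{16}(mK)^{-2}$ and $\gamma\le(mK)^{-10}$. The last display thus forces $(mK)^5\le144$, which contradicts (1). ∎

### A.8 Proof of Theorem 1

Let $m$ be the largest even integer with $2m^{603}\le N$, and take $K:=m^2$ and $q:=m^{600}$. For large $N$ these satisfy (1), and the cell has $2m^{603}$ sites. Let $\rho$ be the cell state followed by a pure product state on the remaining sites. For large $N$ we have $2m\log(2q)/K\le1$, so Proposition 1 and Lemma 5 give the area law.

Let $\sigma$ be as in the theorem, and let $\sigma'$ be its marginal on the cell. The operator inequalities pass to marginals, so $|T_{\sigma'}-f|\le f/N$. Hence
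$$\mathbb E[\boldsymbol\lambda|T_{\sigma'}-f|]\le3Km^2/q<\zeta .$$
Lemma 2 and Proposition 2 give $q^3\operatorname{bond}(\sigma')>q^{m/16}$. By Lemma 5 and $m\ge96$,
$$\operatorname{bond}(\sigma)\ge\operatorname{bond}(\sigma')>q^{m/32}\ge2^m\ge2^{N^c}.\qquad∎$$

### A.9 Proof of Theorem 2

**Parameters.** Let $q:=\lfloor N^{1/26}\rfloor$. Let $m$ be the largest even integer with $7+8m\log m\le s$, and let $K:=\lfloor\log q/\log m\rfloor$. For $s_0$ and $N_0$ large enough,
$$q\ge N^{1/27},\qquad\max\Bigl\{96,\frac s{10\log s}\Bigr\}\le m\le s,\qquad K\ge\frac{\log q}{2\log m}\ge\frac{\log N}{54\log s}\ge2 .$$
Moreover $(mK)^{200}\le(N^c\log N)^{200}\le q$, so (1) holds. By construction $m^K\le q$.

A cell has $2Kmq\le q^2$ sites. Let $\rho$ consist of $L:=q^{24}$ consecutive copies of $\rho_{\rm cell}$, followed by a pure product state.

**Area law.** The boundary bonds of $I$ inside different cells are distinct, and $\log\operatorname{pr}$ is subadditive over cells by Lemma 5. Item 1 follows from Proposition 1 because $2m\log(2q)/K\le8m\log m$. Item 2 follows because $c\log N/\log s<K$.

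**One cell.** The probes are mutually orthogonal. Measure a cell with the projectors onto the normalized probes, together with the projector onto their orthogonal complement. For a state $\sigma'$, the outcome distribution satisfies
$$p_{\sigma'}(\mathbf w)=\frac{T_{\sigma'}(\mathbf w)}{\Gamma\,\|v_{\mathbf w}\|^2}.$$
Here $\|v_{\mathbf w}\|^2\le1+Kn(1+m^2)\le q^2$. For fixed data, $\|M_j\|_F^2\le5n^6+1+\theta^2\le6n^6$, so $\Gamma\le6Kn^6|\mathcal W|^K\le q^7|\mathcal W|^K$.

Suppose that $\operatorname{bond}(\sigma')\le q^{m/32}$. Then $T_{\sigma'}$ is a chain of width at most $q^{m/16}$. Proposition 2, together with $\boldsymbol\lambda\le m^K\le q$ and $\zeta\ge1/q$, gives
$$\|p_{\sigma'}-p_{\rho_{\rm cell}}\|_1\ge q^{-9}\,\mathbb E|T_{\sigma'}-f|\ge q^{-11}.$$
Any two distributions satisfy $\sum_o\sqrt{p(o)p'(o)}\le(1-\frac14\|p-p'\|_1^2)^{1/2}$. Therefore
$$\sum_o\sqrt{p_{\sigma'}(o)\,p_{\rho_{\rm cell}}(o)}\le\exp(-q^{-22}/8).\tag{6}$$

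**All cells.** Let $\operatorname{bond}(\sigma)\le N^{cs/\log s}$. This is at most $q^{m/32}$, since $q^{m/32}\ge N^{s/(8640\log s)}$. Measure the cells from left to right.

Under $\rho$ the outcomes are independent, each with distribution $p_{\rho_{\rm cell}}$. Under $\sigma$, condition on any earlier outcomes of positive probability. By Lemma 5, the state of the next cell then has $\operatorname{bond}\le q^{m/32}$, so (6) applies to it.

Summing over outcomes from the last cell to the first shows that the two joint distributions have fidelity at most $\exp(-Lq^{-22}/8)$. Measurement cannot decrease fidelity, so
$$\operatorname{Fid}(\rho,\sigma)\le\exp(-q^2/8)\le\exp(-N^{1/26}).\qquad∎$$
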